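# Consistent Simulation Optimization under Input Uncertainty by Calibrating the Risk Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The risk formulation of Zhou and Xie (2015) minimizes a risk measure of the expected cost under the posterior distribution of the input model. Their theorem gives convergence of the objective at each fixed decision. We study the optimal decisions, for an arbitrary solution space, a dominated input model, and a prior with the truth in its Kullback–Leibler support. We give an explicit data-driven level at which the Value-at-Risk and Conditional Value-at-Risk formulations are almost surely asymptotically optimal for every bounded cost, and for unbounded costs under testing, moment and semicontinuity conditions. For costs with uniformly bounded variance, the regret is of order $\sqrt{(1+R_n)/n}$ in probability, where $R_n$ depends only on the prior mass near the truth. This order is optimal in the worst case. We also characterize the deterministic sequences of monotone, law-invariant, constant-preserving risk measures whose regret vanishes for all bounded costs and all priors with $R_n$ of a given unbounded, regularly growing, sublinear order. No fixed risk measure of this kind qualifies, and neither does mean-variance with a fixed weight.

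## 1 INTRODUCTION

The problem studied in this paper is

$$\min_{x\in\mathscr X} H(x)=H(x,\theta^c),\qquad H(x,\theta)=E_{f(\cdot;\theta)}[h(x,\xi)], \tag{1}$$

where $h$ is a simulated cost and the true input parameter $\theta^c$ is known only through $n$ independent observations. Zhou and Xie 2015 proposed to minimize a risk measure of $H(x,\theta)$ under the posterior of $\theta$. They considered expectation, mean-variance, Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR). For a compact parameter set and a continuous response, they showed that each of these objectives converges in probability to $H(x)$ at every fixed $x$. The decision that is implemented depends on the data, however, and this leaves two questions.

- Which risk measures lead to asymptotically optimal decisions when the solution space has no useful structure and the input model may be infinite-dimensional?
- Can a suitable risk level be computed from the data, and how quickly does the resulting decision approach optimality?

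We answer both for dominated models whose prior charges every Kullback–Leibler (KL) neighborhood of the truth.

For the second question, we multiply the tail probability $1-\alpha$ of VaR or CVaR by an explicit factor computed from the likelihood and the prior. Theorem 1 shows that the optimal value and the true cost of the optimal decisions then converge almost surely. Its assumptions hold for every bounded cost, with no compactness, convexity or entropy condition. Theorem 2 gives a finite-sample bound, of optimal worst-case order, for costs with uniformly bounded variance.

For the first question, Theorem 3 gives a necessary and sufficient condition on deterministic sequences of monotone, law-invariant, constant-preserving risk measures. Consider all bounded costs and all priors whose index $R_n$, defined in (4), is $O(r_n)$, where $r_n\uparrow\infty$ and $r_n/n\downarrow0$. On this class, VaR and CVaR at levels $\alpha_n$ give consistent decisions exactly when

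$$r_n\ll\log\frac1{1-\alpha_n}\ll n .$$

In particular, the adjustment in Theorem 1 cannot be omitted. Each of the four original formulations can select a poor decision infinitely often, even though its objective converges at every $x$.

Section 2 discusses earlier work. Section 3 states and proves the results, Section 4 computes the level for a queueing example, and Section 5 concludes.

## 2 LITERATURE REVIEW

The closest work is Wu, Zhu, and Zhou 2018. Their Theorem 3.1 makes the pointwise convergence almost sure, assuming a compact parameter set, continuous responses, KL support and uniformly consistent tests. We take these as the precise form of the hypotheses of Zhou and Xie 2015. Their Theorem 3.2 treats optimal solutions on compact spaces under Lipschitz or joint continuity conditions, for prior-almost every true parameter. They also treat convex problems at a given true parameter, and they prove asymptotic normality.

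Later work extends the framework in several ways. Shapiro, Zhou, and Lin 2023 allow misspecification on a compact Euclidean parameter set. Jaiswal, Honnappa, and Rao 2023 obtain rates for the entropic risk measure through posterior contraction. Bariletto and Ho 2024 use Dirichlet process posteriors, and Ma, Chen, and Xu 2024 treat control problems. Van Oosten and Wang 2026 prove convergence of distortion functionals when the posterior converges weakly. Our results on optimal decisions need neither regularity in $x$ nor Hellinger consistency of the posterior.

In Bayesian asymptotics, Schwartz 1965 showed that under KL support the posterior abandons any fixed set that can be tested against the truth. We use the square-root form of this argument from Walker 2004. KL support does not imply Hellinger consistency (Barron, Schervish, and Wasserman 1999). It does so if the likelihood is raised to a power below one (Walker and Hjort 2001, Zhang 2006, Bhattacharya, Pati, and Yang 2019), so replacing the posterior by such a fractional posterior is another route to consistent decisions. We keep the ordinary posterior, as the risk formulation does, and use fractional posteriors only to set and analyze the level.

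Two other ideas are borrowed. Kleijn 2021 showed that credible sets become confidence sets after enlargement if their level tends to one fast enough relative to the prior mass. This mechanism underlies the sufficiency part of Theorem 3. The fact that a uniformly pessimistic objective needs to be accurate only at an optimal decision is familiar from offline reinforcement learning (Jin, Yang, and Wang 2021). To our knowledge, the calibrated level, its guarantees and the characterization in Theorem 3 are new.

## 3 RISK FORMULATION WITH A CALIBRATED LEVEL

Let $\mathscr X$ be a nonempty set and $\Theta$ a measurable space with a prior probability $\pi$. The densities $f_\theta=f(\cdot;\theta)$ are jointly measurable and taken with respect to one $\sigma$-finite measure. The data $\xi_1,\xi_2,\ldots$ are i.i.d. with density $f_c=f_{\theta^c}$, and $\pi_n$ is the posterior after $n$ observations. An unsubscripted $E$ refers to the data. We assume that each $H(x,\cdot)$ is finite and measurable and that $H^*=\inf_xH(x)$ is finite. We write $G_x(\theta)=H(x,\theta)-H(x)$.

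The risk formulation is

$$\min_{x\in\mathscr X}H_n(x),\qquad H_n(x)=\rho\{H(x,\theta)\},\quad \theta\sim\pi_n. \tag{2}$$

Here $\mathrm{VaR}_\alpha$ is the lower $\alpha$-quantile, and

$$\mathrm{VaR}_\alpha(l)\le \mathrm{CVaR}_\alpha(l)=\inf_t\Big\{t+\frac{E_{\pi_n}(l-t)^+}{1-\alpha}\Big\}. \tag{3}$$

Let $H_n^*=\inf_xH_n(x)$. Since a minimizer need not exist, we define the regret over all nearly optimal decisions:

$$\mathrm{Reg}_n=\sup\{H(x)-H^*:\ H_n(x)\le H_n^*+1/n\}.$$

If these quantities are not measurable, upper bounds refer to outer probability and outer expectation.

Define the KL divergence $K(\theta)=\int f_c\log(f_c/f_\theta)$, the affinity $\kappa(\theta)=\int\sqrt{f_cf_\theta}$, and the prior mass index

$$R_n=\inf_{t\ge0}\{nt-\log\pi(K\le t)\}. \tag{4}$$

For example, $R_n=O(\log n)$ if $\pi(K\le t)$ is bounded below by a power of $t$ near zero.

Fix a nominal level $\alpha\in(0,1)$. The *calibrated level* $\hat\alpha_n$ is given by

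$$1-\hat\alpha_n=(1-\alpha)\,\omega_n,\qquad \omega_n=\frac{m_n(3/4)^2}{m_n(1)\,m_n(1/2)},\qquad m_n(\beta)=\int\prod_{i=1}^nf_\theta(\xi_i)^\beta\,\pi(d\theta). \tag{5}$$

The factor $\omega_n$ is the squared affinity between the posterior and the fractional posterior of power $1/2$. It does not involve $h$, $x$ or $\theta^c$. The *calibrated formulations* are (2) with $\rho=\mathrm{VaR}_{\hat\alpha_n}$ or $\rho=\mathrm{CVaR}_{\hat\alpha_n}$.

### 3.1 Consistency of the calibrated formulations

**Assumption 1** For every $t>0$, $\pi(K\le t)>0$. Equivalently, $R_n=o(n)$.

**Assumption 2** For every $x$, $\int G_x^2\,d\pi<\infty$. For every $x$ and $\varepsilon>0$, there are an integer $k$ and a $[0,1]$-valued test $\psi$ of $k$ observations such that $E_\theta\psi-E_{\theta^c}\psi\ge1/2$ whenever $|G_x(\theta)|>\varepsilon$.

**Assumption 3** For every $\varepsilon>0$ there is $\kappa_0<1$ such that
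$$H(x,\theta)\ge\min\{H(x),H^*+1\}-\varepsilon\quad\text{for all }x\text{ and all }\theta\text{ with }\kappa(\theta)\ge\kappa_0 .$$

Assumption 2 asks for no uniformity in $x$. It follows from the hypotheses of Theorem 3.1 of Wu, Zhu, and Zhou 2018, under which $G_x$ is bounded and $\{|G_x|>\varepsilon\}$ avoids a neighborhood of $\theta^c$. It also holds whenever each $h(x,\cdot)$ is bounded, by Chebyshev's inequality for the sample mean.

Assumption 3 holds if $h\ge0$ and $E_{\theta^c}h(x,\xi)^2\le C(1+H(x))^2$ for all $x$. Indeed, $f_c-f_\theta\le2\sqrt{f_c}(\sqrt{f_c}-\sqrt{f_\theta})$, so the Cauchy–Schwarz inequality gives

$$H(x)-H(x,\theta)\le2\sqrt{2C(1-\kappa(\theta))}\,(1+H(x)).$$

Adding a constant to $h$ changes neither assumption. Hence every bounded cost satisfies Assumptions 2 and 3.

**Theorem 1** Suppose Assumptions 1 and 2 hold.

(i) For each fixed $x$, $H_n(x)\to H(x)$ almost surely, for the four original formulations and for the two calibrated formulations.

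(ii) If Assumption 3 also holds, then both calibrated formulations satisfy $H_n^*\to H^*$ and $\mathrm{Reg}_n\to0$ almost surely.

The main assertion is (ii). For the original formulations, (i) is a routine extension of the known result, included for comparison.

The proof uses three lemmas, of which the first two are standard. Put

$$L_n(\theta)=\prod_{i=1}^n\frac{f_\theta(\xi_i)}{f_c(\xi_i)},\qquad Z_n(\beta)=\int L_n^\beta\,d\pi,\qquad Y_n=\big(-\log Z_n(1/2)\big)^+,$$

and let $q_n(d\theta)=L_n^{3/4}\pi(d\theta)/Z_n(3/4)$. Replacing $m_n$ by $Z_n$ in (5) leaves $\omega_n$ unchanged. Also $EZ_n(\beta)\le1$ for $0<\beta\le1$.

**Lemma 1** Suppose that $\int\big(f_c^{\otimes k}\int f_\theta^{\otimes k}\,d\nu\big)^{1/2}\le\gamma$ for every probability $\nu$ on a measurable set $B\subseteq\Theta$. Then every finite measure $\mu$ on $B$ satisfies
$$E\Big(\int L_n\,d\mu\Big)^{1/2}\le\mu(B)^{1/2}\gamma^{\lfloor n/k\rfloor}.$$

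*Proof.* Condition on the first $jk$ observations. The next block of $k$ observations multiplies $\int L_{jk}\,d\mu$ by the likelihood ratio of a mixture over $B$. The square root of this ratio has conditional mean at most $\gamma$. For a final incomplete block the corresponding mean is at most one. ∎

**Lemma 2** We have $EY_n\le R_n+1$. Under Assumption 1, $Y_n/n\to0$ almost surely.

*Proof.* Let $A=\{K\le t\}$ have positive prior mass. By Jensen's inequality,

$$Y_n\le-\log\pi(A)+\tfrac12S_n^+,\qquad S_n=-\int\log L_n(\theta)\,\pi(d\theta\mid A).$$

The variable $S_n$ is a sum of $n$ i.i.d. terms with mean at most $t$. Jensen's inequality also gives $Ee^{-S_n}\le1$, so $ES_n^-\le1$ and $ES_n^+\le nt+1$. Optimizing over $t$ proves the first claim. The strong law gives $\limsup Y_n/n\le t$, and under Assumption 1 we may let $t\downarrow0$. ∎

The next lemma is the reason for definition (5). It converts concentration of $q_n$ into a lower bound on ordinary posterior mass, at the observable cost $\omega_n$.

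**Lemma 3** If $R_n<\infty$, then almost surely $0<\omega_n\le1$ and

$$Z_n(3/4)\ge e^{-3Y_n/2},\qquad \omega_nZ_n(1)\ge e^{-2Y_n},\qquad \pi_n(A)\ge\omega_n\,q_n(A)^2 \tag{6}$$

for all measurable $A$. Moreover, if $q_n(A)\ge1-\alpha/2$, then both calibrated formulations satisfy

$$H_n(x)\ge\inf_{\theta\in A}H(x,\theta)\quad\text{for all }x. \tag{7}$$

*Proof.* The integrals $Z_n(\beta)$ are almost surely finite, and they are positive by Lemma 2. Jensen's inequality gives $Z_n(3/4)\ge Z_n(1/2)^{3/2}$, which implies the first two inequalities in (6). By Cauchy–Schwarz,

$$\Big(\int_AL_n^{3/4}\,d\pi\Big)^2\le Z_n(1/2)\int_AL_n\,d\pi .$$

This is the third inequality, and $A=\Theta$ gives $\omega_n\le1$.

If $q_n(A)\ge1-\alpha/2$, then $\pi_n(A)>(1-\alpha)\omega_n=1-\hat\alpha_n$. So $\pi_n(H(x,\cdot)\le t)<\hat\alpha_n$ for every $t<\inf_AH(x,\cdot)$. This proves (7) for VaR, and (3) gives it for CVaR. ∎

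*Proof of Theorem 1.* We first prove (i). Fix $x$ and $\varepsilon>0$, and let $B=\{|G_x|>\varepsilon\}$. By Assumption 2, every $k$-observation mixture over $B$ is at total variation distance at least $1/2$ from the truth. Its affinity with the truth is therefore at most $\sqrt3/2$.

Apply Lemma 1 to $d\mu=(1+G_x^2)1_B\,d\pi$. By Markov's inequality and the Borel–Cantelli lemma, $\int L_n\,d\mu$ decays exponentially almost surely. By (6) and Lemma 2, there is then $c>0$ such that, almost surely for all large $n$,

$$E_{\pi_n}[(1+G_x^2)1_B]\le\omega_ne^{-cn}\le e^{-cn}. \tag{8}$$

As $\varepsilon$ is arbitrary, $E_{\pi_n}G_x^2\to0$. This settles expectation and mean-variance. For either level $\alpha'\in\{\alpha,\hat\alpha_n\}$, (3) and (8) give, for large $n$,

$$-\varepsilon\le\mathrm{VaR}_{\alpha'}(G_x)\le\mathrm{CVaR}_{\alpha'}(G_x)\le\varepsilon+\frac{e^{-cn}}{1-\alpha}.$$

This completes (i).

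We now prove (ii). By Cauchy–Schwarz,

$$EL_n(\theta)^{3/4}\le\big(EL_n(\theta)^{1/2}\,EL_n(\theta)\big)^{1/2}\le\kappa(\theta)^{n/2}. \tag{9}$$

So for $\kappa_0<1$, the integral of $L_n^{3/4}$ over $\{\kappa<\kappa_0\}$ decays exponentially almost surely. With (6) and Lemma 2, this gives

$$q_n(\kappa\ge\kappa_0)\to1\quad\text{almost surely}. \tag{10}$$

Take $\varepsilon<1/3$ and the corresponding $\kappa_0$ from Assumption 3. By (7) and (10), almost surely for all large $n$,

$$H_n(x)\ge\min\{H(x),H^*+1\}-\varepsilon\quad\text{for all }x. \tag{11}$$

In particular $H_n^*\ge H^*-\varepsilon$. Applying (i) at one decision whose true cost is below $H^*+\varepsilon$ shows that eventually $H_n^*+1/n\le H^*+\varepsilon$. By (11), every $x$ with $H_n(x)\le H_n^*+1/n$ then has $H(x)\le H^*+2\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence proves (ii). ∎

### 3.2 Convergence rate

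**Theorem 2** Let $n\ge2$ and $R_n<\infty$. Suppose that $\mathrm{Var}_\theta\,h(x,\xi)\le\sigma^2$ for all $x$ and $\theta$, where $\sigma>0$. Put

$$\lambda_n=6R_n+6+4\log\frac{13}{\alpha(1-\alpha)}.$$

Both calibrated formulations have the following properties.

(i) If $\lambda_n/n\le\eta<1$, then with probability at least $1-\eta$,
$$\mathrm{Reg}_n\le8\sigma\sqrt{\frac{\lambda_n}{\eta n}}+\frac2n .$$

(ii) If $0\le h\le1$, then $(E\,\mathrm{Reg}_n^2)^{1/2}\le\sqrt{10\lambda_n/n}+2/n$.

The same bounds hold for $|H_n^*-H^*|$.

We need an affinity bound for mixtures, whose variances may exceed $\sigma^2$. For two single distributions a bound of this form appears in Nishiyama 2020. The transformation in the proof is in the spirit of Catoni 2012. Write $w(s)=1+s^2/(4\sigma^2)$.

**Lemma 4** Under the variance bound, let $s>0$ and let $\nu$ be a probability on $\{G_x\ge s\}$ or on $\{G_x\le-s\}$. Then $\int\big(f_c\int f_\theta\,d\nu\big)^{1/2}\le w(s)^{-1/2}$. In particular, $w(G_x(\theta))\le\kappa(\theta)^{-2}$ for all $x$ and $\theta$.

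*Proof.* By symmetry, consider $\{G_x\ge s\}$. For $t>0$, let
$$y=t\,(h(x,\xi)-H(x)-s/2),\qquad \varphi_\pm=\sqrt{1+y^2}\pm y .$$
Since $\varphi_+\varphi_-=1$, the affinity is at most $\big(E_{\theta^c}\varphi_+\int E_\theta\varphi_-\,d\nu\big)^{1/2}$.

The function $F(m)=\sqrt{1+t^2\sigma^2+m^2}-m$ is decreasing. Jensen's inequality gives $E_{\theta^c}\varphi_+\le F(ts/2)$. It also gives $E_\theta\varphi_-\le F(E_\theta y)\le F(ts/2)$ when $G_x(\theta)\ge s$. The choice $t=s/\big(2\sigma\sqrt{\sigma^2+s^2/4}\big)$ makes $F(ts/2)=w(s)^{-1/2}$. ∎

*Proof of Theorem 2.* Choose $x_0$ with $H(x_0)\le H^*+1/n$ and write $G=G_{x_0}$. Define

$$U=\int_{\{\kappa>0\}}L_n^{3/4}\kappa^{-n/2}\,d\pi,\qquad V=\int_{\{G>0\}}w(G)^{n/2}L_n\,d\pi .$$

By (9), $EU\le1$, and $q_n(\kappa=0)=0$ almost surely.

For $j\ge0$, let $B_j=\{G>0,\ e^j\le w(G)^{n/2}<e^{j+1}\}$. Lemma 4 and Lemma 1 with $k=1$ give $E(\int_{B_j}L_n\,d\pi)^{1/2}\le e^{-j}$, the case $j=0$ being trivial. Hence

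$$E\sqrt V\le\sum_{j\ge0}e^{(j+1)/2-j}<4.2 .$$

Now set

$$\Lambda=6Y_n+4\log\frac{2(1+U+\sqrt V)}{\alpha(1-\alpha)},\qquad s=2\sigma\sqrt{e^{\Lambda/n}-1}.$$

Then $\Lambda\ge2$ and $w(s)=e^{\Lambda/n}$. Lemma 2 and Jensen's inequality give $E\Lambda\le\lambda_n$.

First, we bound $H_n$ from below at all decisions. Let $A=\{\kappa\ge e^{-\Lambda/(2n)}\}$. By (6),

$$q_n(A^c)\le e^{-\Lambda/4}\,U\,e^{3Y_n/2}\le\alpha/2 .$$

By Lemma 4, $|G_x|\le s$ on $A$ for every $x$. Lemma 3 holds for all sets simultaneously, so it applies to this random set. It yields $H_n(x)\ge H(x)-s$ for all $x$.

Second, we bound $H_n(x_0)$ from above. The function $g\mapsto g\,w(g)^{-n/2}$ is nonincreasing on the positive $g$ with $(n-1)g^2\ge4\sigma^2$. This range includes $[s,\infty)$, because $(n-1)\Lambda/n\ge1$. Using (6),

$$\frac{E_{\pi_n}(G-s)^+}{1-\hat\alpha_n}\le\frac{s\,e^{-\Lambda/2}\,V}{(1-\alpha)\,\omega_nZ_n(1)}\le\frac{s\,e^{-\Lambda/2}\,Ve^{2Y_n}}{1-\alpha}\le s .$$

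By (3), $H_n(x_0)\le H(x_0)+2s$.

The two bounds show that $\mathrm{Reg}_n$ and $|H_n^*-H^*|$ are at most $3s+2/n$. For (i), Markov's inequality gives $\Lambda\le\lambda_n/\eta\le n$ with probability at least $1-\eta$, and $6\sqrt{e^u-1}\le8\sqrt u$ for $u\in[0,1]$. For (ii), take $\sigma=1/2$ and note that both errors are at most one. The claim follows from $\min\{1,3\sqrt{e^u-1}\}\le\sqrt{10u}$ and Minkowski's inequality. ∎

No decision rule improves this order in the worst case, by the classical hypercube argument (see Tsybakov 2009). For $1\le d\le n$, take $\Theta=\mathscr X=\{\pm1\}^d$ with the uniform prior, so that $R_n\le d\log2$ at every truth. Let $\xi=(i,y)$, where $i$ is uniform on $\{1,\ldots,d\}$ and $y=\pm1$ has conditional mean $\varepsilon\theta_i$, with $\varepsilon=\sqrt{d/(6n)}$. Let $h(x,\xi)=1\{y\ne x_i\}$.

Changing one sign of $\theta$ changes the law of the data by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. Averaged over $\theta$, any rule therefore misses each sign with probability at least $1/4$. Each miss costs $\varepsilon/d$, so at some $\theta$ the expected regret is at least $\varepsilon/4\ge0.1\sqrt{d/n}$.

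### 3.3 Which risk measures give consistent decisions

We now let (2) use a deterministic sequence $\rho_n$ of functionals of the posterior law of the response. Call a functional *regular* if it is monotone for stochastic order on laws with bounded support and assigns the value $a$ to the point mass $\delta_a$. Expectation, VaR, CVaR and all normalized law-invariant convex risk measures are regular. For $a<b$, write

$$\rho_n[a,b;u]=\rho_n\big((1-u)\delta_a+u\delta_b\big).$$

Let $r_n>0$ be nondecreasing with $r_n\to\infty$, and let $r_n/n$ be nonincreasing with limit zero. Denote by $\mathscr P(r)$ the class of all problems with bounded $h$ and $R_n=O(r_n)$. Here a problem consists of a model, a prior, a true parameter, a solution space and a cost.

**Theorem 3** For a deterministic sequence of regular functionals $\rho_n$, the following are equivalent.

(a) $\mathrm{Reg}_n\to0$ in probability for every problem in $\mathscr P(r)$.

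(b) For all $a<b$ and all $c>0$,

$$\rho_n[a,b;e^{-cn}]\to a\qquad\text{and}\qquad\rho_n[a,b;e^{-cr_n}]\to b. \tag{12}$$

When they hold, $H_n^*\to H^*$ in probability for every problem in $\mathscr P(r)$.

**Corollary 1**

(i) For VaR or CVaR at deterministic levels $\alpha_n\in(0,1)$, let $t_n=-\log(1-\alpha_n)$. Then (a) holds if and only if $t_n/r_n\to\infty$ and $t_n/n\to0$.

(ii) Statement (a) fails for every fixed regular functional, and for mean-variance with any fixed weight.

(iii) No deterministic sequence of regular functionals has vanishing regret on all problems with bounded cost that satisfy Assumption 1.

Necessity rests on the following construction. As in Barron, Schervish, and Wasserman 1999, a thin prior near the truth competes with irregular densities that imitate the data. We use polynomial interpolation, as in the secret sharing scheme of Shamir 1979, to make the posterior settle on a single wrong density at prescribed sample sizes.

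**Lemma 5** Let $c,\eta>0$ and let $\mathscr N$ be an infinite set of positive integers. There exist a model and prior with $R_n=O(r_n)$, increasing sample sizes $n_j\in\mathscr N$, and a countable family $\mathscr D$ of sets of input values, with the following properties. Every $D\in\mathscr D$ has $P_{\theta^c}(D)\le\eta$. Almost surely, for all large $j$, some $D\in\mathscr D$ satisfies

$$\pi_{n_j}\{\theta:P_\theta(D)=1\}\ge1-e^{-cr_{n_j}}.$$

*Proof.* By rescaling $r$ and $c$, assume $r_1=1$. Choose $n_0<n_1<\cdots$ in $\mathscr N$ so that $s_j=r_{n_j}$ satisfies $s_j\ge2s_{j-1}$. For $j\ge1$, choose a prime $p_j\ge\max\{1/\eta,\ j^2(n_j+1)^2\}$.

An observation is $\xi=(z,(u_j,v_j)_{j\ge1})$. Under $\theta^c$ its components are independent, $z$ is standard normal, and $(u_j,v_j)$ is uniform on $\mathbb F_{p_j}^2$. The prior is proportional to the following summable weights on two kinds of parameters.

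- For $i\ge1$, let $N_i=\min\{n:r_n\ge i\}$. The parameter $\theta_i$ changes only the mean of $z$, by the amount that makes $K(\theta_i)=32ci/N_i$. Its weight is $e^{-32ci}$.
- For $j\ge1$, group $j$ has one parameter for each polynomial $g$ over $\mathbb F_{p_j}$ of degree less than $n_j$. Its density relative to the truth is $p_j1_{D_{j,g}}$, where $D_{j,g}=\{v_j=g(u_j)\}$. The group has total weight $W_j=e^{-4cs_{j-1}}$, divided equally.

Let $\mathscr D=\{D_{j,g}\}$. Then $P_{\theta^c}(D_{j,g})=1/p_j\le\eta$. For $i=\lfloor r_n\rfloor+1$ we have $N_i>n$, so $R_n\le64c(r_n+1)+O(1)$.

First, consider the parameters $\theta_i$. We claim that $i+ni/N_i\ge r_n/2$ for all $i$ and $n$. If $n<N_i$, then $i>r_n$. If $n\ge N_i$, then $n/N_i\ge r_n/r_{N_i}$, and $r_{N_i}\le2i$ because $r_1=1$ and $r_{m+1}\le2r_m$. This proves the claim.

Let $T_n=\sum_ie^{-32ci}L_n(\theta_i)$. For a normal shift, $EL_n(\theta_i)^{1/2}=e^{-nK(\theta_i)/4}$. Therefore

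$$E\sqrt{T_n}\le\sum_ie^{-8ci}e^{-8c(i+ni/N_i)}=O(e^{-4cr_n}).$$

By Markov's inequality and the Borel–Cantelli lemma, $T_{n_j}\le e^{-4cs_j}$ for all large $j$, almost surely.

Next, consider the polynomials. Call group $l$ *generic* if the first $n_l+1$ observed pairs $(u_l,v_l)$ have distinct first coordinates and do not lie on a polynomial of degree less than $n_l$. This fails with probability at most $(n_l+1)^2/p_l\le l^{-2}$. So almost surely only finitely many groups are not generic. Each of those eventually has zero likelihood, since the data eventually leave each of its finitely many sets $D_{l,g}$.

In a generic group with $n\le n_l$, a fraction $p_l^{-n}$ of the polynomials fit the first $n$ observations, and each of these has likelihood ratio $p_l^n$. The group thus contributes exactly $W_l$ to the unnormalized posterior. At $n=n_l$ this contribution sits on one polynomial, and for $n>n_l$ it is zero.

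At time $n_j$ with $j$ large, one parameter $(j,g)$ therefore has unnormalized mass $W_j\ge e^{-2cs_j}$. All other parameters together have mass

$$T_{n_j}+\sum_{l>j}W_l=O(e^{-4cs_j}).$$

Their posterior probability is eventually at most $e^{-cs_j}$, and we take $D=D_{j,g}$. ∎

*Proof of Theorem 3.* First, assume (b) and take a problem in $\mathscr P(r)$ with $|h|\le M$. Assumptions 1 and 2 hold. Fix $\varepsilon>0$. For each $x$, (8) and monotonicity give some $c>0$ such that, almost surely for large $n$,

$$H_n(x)\le\rho_n[H(x)+\varepsilon,\ M+2\varepsilon;\ e^{-cn}].$$

The right side tends to $H(x)+\varepsilon$. Hence $\limsup H_n^*\le H^*$ almost surely.

By Lemma 4, there is $\kappa_0<1$ such that $|G_x|\le\varepsilon$ on $A=\{\kappa\ge\kappa_0\}$ for all $x$. By (6),

$$\pi_n(A)\ge q_n(A)^2e^{-2Y_n}/Z_n(1).$$

Here $q_n(A)\to1$ by (10), $EY_n=O(r_n)$ by Lemma 2, and $EZ_n(1)\le1$. So for any $\eta>0$ there is $c'>0$ such that, for large $n$, $\pi_n(A)\ge e^{-c'r_n}$ with probability at least $1-\eta$.

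Let $b(x)$ be the largest integer multiple of $\varepsilon$ not exceeding $H(x)-\varepsilon$. On the event just described,

$$H_n(x)\ge\rho_n[-M-2\varepsilon,\ b(x);\ e^{-c'r_n}]\quad\text{for all }x.$$

Since $b(x)$ takes finitely many values, (12) gives $H_n(x)\ge H(x)-3\varepsilon$ for all $x$ once $n$ is large. Together with the upper bound on $H_n^*$, this proves (a) and the convergence of optimal values.

Second, suppose the first limit in (12) fails. Then $\rho_n[a,b;e^{-cn}]\ge a'>a$ for infinitely many $n$. Let $\xi$ be Bernoulli with mean $1/2$ under $\theta^c$ and mean $1/2+\eta$ under $\theta'$, where $\eta>0$ is so small that $K(\theta')<c$. Use the uniform prior on these two parameters, so that $R_n\le\log2$. By the strong law, $\pi_n(\{\theta'\})\ge e^{-cn}$ eventually, almost surely.

Offer two decisions. The first has cost $a+(b-a)(\xi-1/2)/\eta$, so its response is $a$ at $\theta^c$ and $b$ at $\theta'$. The second has constant cost $(a+a')/2$. Along the infinite set of sample sizes above, the second is eventually selected, with regret $(a'-a)/2$. Thus (a) fails.

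Last, suppose the second limit fails. Then $\rho_n[a,b;e^{-cr_n}]\le a'<b$ on an infinite set $\mathscr N$. Choose $a''\in(a',b)$ and $\eta>0$ with $b-(b-a)\eta>a''$. In the model of Lemma 5, offer one decision with constant cost $a''$ and, for each $D\in\mathscr D$, a decision with cost

$$h(D,\xi)=b-(b-a)1_D(\xi). \tag{13}$$

Almost surely, for all large $j$, monotonicity gives $H_{n_j}(D)\le a'$ for some $D$. The constant decision is then not within $1/n_j$ of the infimum. Every other decision has regret at least $b-(b-a)\eta-a''>0$. Thus (a) fails again. ∎

*Proof of Corollary 1.* For (i), the VaR of the two-point law is $b$ if $u>e^{-t_n}$ and $a$ otherwise. Its CVaR is $a+(b-a)\min\{1,ue^{t_n}\}$. Substituting into (12) gives the stated conditions.

For (ii), a fixed regular $\rho[a,b;u]$ is monotone in $u$. It therefore has a single limit as $u\downarrow0$, so (12) cannot hold. For mean-variance, use the problem (13) with $a<a'<a''<b$. At the decision supplied by Lemma 5, the posterior mean tends to $a$ and the posterior variance tends to zero along $n_j$. The same argument then applies.

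For (iii), such a sequence would satisfy the first limit in (12). A diagonal argument gives $c_n\downarrow0$ with $\rho_n[0,1;e^{-c_nn}]\to0$. The sequence $r_n=\max\{\sqrt n,\ \max_{m\le n}mc_m\}$ meets the conditions of Theorem 3, and $r_n\ge nc_n$. By monotonicity $\rho_n[0,1;e^{-r_n}]\to0$, which contradicts the second limit. ∎

Compactness of $\Theta$ and continuity in $\theta$ do not prevent the failure in (13). List the countably many parameters of that model as a real sequence converging to $\theta^c$. Then $\Theta$ is compact, and each response is continuous because it equals $H(x)$ outside a finite set. By Theorem 1, the four original objectives converge at every decision in this problem, and the calibrated formulations have vanishing regret. The four original formulations do not.

## 4 A QUEUEING EXAMPLE

In the M/M/1 example of Zhou and Xie 2015, $\theta>0$ is the arrival rate and $x>0$ is the mean service time. For constants $c,M>0$, the steady-state response is

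$$H(x,\theta)=\min\Big\{\frac{x}{1-\theta x}+\frac cx,\ M\Big\}\quad\text{if }\theta x<1,$$

and $H(x,\theta)=M$ otherwise. Theorem 1 uses the cost only through its response, so it applies in this setting. We take a proper $\mathrm{Gamma}(a_0,b_0)$ prior, which satisfies Assumption 1.

The response is bounded and jointly continuous, and it equals $M$ unless $c/M\le x\le M$. Hence $\sup_x|G_x(\theta)|\to0$ as $\theta\to\theta^c$. The sample mean of the interarrival times supplies the tests in Assumption 2. Assumption 3 follows because $\kappa(\theta)=2\sqrt{\theta\theta^c}/(\theta+\theta^c)$ is close to one only when $\theta$ is close to $\theta^c$.

The calibrated level has a closed form, since

$$m_n(\beta)=\frac{b_0^{a_0}\,\Gamma(a_0+\beta n)}{\Gamma(a_0)\,\big(b_0+\beta\sum_i\xi_i\big)^{a_0+\beta n}} .$$

Let $\hat\theta_n=n/\sum_i\xi_i$. By Stirling's formula, almost surely for each fixed $\beta>0$,

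$$m_n(\beta)=C_n\,\beta^{-1/2}(\hat\theta_n/e)^{\beta n}(1+o(1)),$$

where $C_n$ does not depend on $\beta$. Therefore $\omega_n\to2\sqrt2/3\approx0.943$, and a nominal level of $0.95$ becomes about $0.953$ in the limit. In this regular model, calibration adds very little conservatism.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Pointwise convergence of the risk objective does not ensure good decisions. For bounded costs, condition (12) identifies exactly which regular risk measures ensure them throughout a prior mass class. The level (5) needs no knowledge of that class. It gives almost surely consistent decisions under Assumptions 1–3, and the optimal worst-case order of regret under a uniform variance bound.

Two questions remain open. First, we have assumed that the responses and the integrals in (5) are evaluated exactly. Estimating an extreme posterior quantile can be expensive, and the simulation budget needed to preserve Theorem 2 is unknown. Second, the necessity part of Theorem 3 uses specially constructed priors. It would be useful to know which common nonparametric priors give consistent decisions at a fixed level.
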